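# Stochastic optimization and sparse recovery with limited memory: An exponential barrier below linear space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed for stochastic optimization when the loss is convex and Lipschitz, its expectation is strongly convex, and the optimum is $s$-sparse in $d$ dimensions. Dual averaging reaches constant relative accuracy from $O(\log d)$ samples. It stores a $d$-dimensional vector, although the answer fits in $O(s\log d)$ bits. Earlier lower bounds show that saving memory costs polynomially many samples. We prove that the cost is exponential: with $M$ bits, the optimal sample size is $(d/M)^{\Theta(s)}$ over nearly the whole range from $s$ to $d$. The lower bound allows arbitrary processing of each sample and extends to multiple passes. We also construct a loss, computable in polynomial time, for which $d^{1-\eta}$ bits of memory force $\exp(d^{\Omega(1)})$ samples. For $n\times n$ matrices with a rank-one optimum, every method needs either $\Omega(n^2)$ bits or $e^{\Omega(n)}$ samples, whereas $O(\log n)$ samples suffice without a memory limit.

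## 1 Introduction

Stochastic optimization methods are attractive in high dimensions because they can discard each sample after using it. They can also be statistically optimal. Agarwal, Negahban and Wainwright [1] showed this for strongly convex objectives with an $s$-sparse optimum in $d$ dimensions: their multi-step dual averaging method has squared error $O((s\log d)/T)$ after one pass over $T$ samples. Sparsity thus makes the sample size almost independent of the dimension.

Their method gains nothing comparable in memory, since it maintains a dense vector of accumulated gradients. Truncation [17] and sketching [27, 30] aim to bring the storage closer to the size of the solution. For sparse least squares, this can be done at a polynomial price. Steinhardt and Duchi [25] showed that with $M$ bits, the sample size grows roughly in proportion to $d/M$, and Steinhardt, Valiant and Wager [26] gave further methods with small memory. Polynomial trade-offs are also known for several other sparse problems [2, 3, 24].

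Two other lines of work give stronger lower bounds. Raz [23] proved that learning parities requires large memory or exponentially many samples, and this was extended to sparse parities and beyond [8, 15]. Those problems are nonconvex and hard for statistical query algorithms. There are also memory lower bounds for convex optimization through a first-order or separation oracle [18, 20, 28, 29]. They concern high accuracy, and they do not constrain a learner that sees an entire sampled loss at once.

This leaves a basic question. Can a well-conditioned convex problem with a sparse optimum always be solved from polynomially many samples, with memory close to the size of its solution? We show that it cannot, and we determine the order of the exponent. Under the conditions of [1], the optimal sample size with $M$ bits is $(d/M)^{\Theta(s)}$. Up to the constant in the exponent, nothing improves on guessing a set of coordinates that fits in memory and hoping that it contains the support. To our knowledge, this is the first memory–sample lower bound for stochastic convex optimization that is superpolynomial in the dimension and permits unrestricted access to each sample.

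Our hard instances are linear programs whose objective and constraints never arrive together. Some samples reveal a fixed linear objective, which is too long to store. The others reveal a fresh random polytope with the optimum among its vertices. Several ingredients have precedents:

- A key too long to store is the basis of bounded-storage cryptography [19].
- Feldman [6] used convex losses with exponentially many random pieces.
- Our analysis of independent lists is the usual information bound for index and hide-and-seek problems [24].
- The polynomial-time construction uses a moment bound in the spirit of [9], and a decoding argument from [11, 14, 16].

## 2 Problem set-up and description of the hard instances

Let $\Omega=[-1,1]^d$. Given independent copies $Z_1,\dots,Z_T$ of a random variable $Z$, we wish to estimate
$$
\theta^*=\arg\min_{\theta\in\Omega}\bar{\mathcal L}(\theta),\qquad \bar{\mathcal L}(\theta):=\mathbb E[\mathcal L(\theta;Z)].
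$$
The loss $\mathcal L$ is known and the distribution of $Z$ is not. Let $\mathcal P(d,s)$ be the class of problems such that:

1. each $\mathcal L(\cdot\,;z)$ is convex and $21$-Lipschitz on $\Omega$ in the $\ell_1$-norm;
2. $\bar{\mathcal L}$ is $1$-strongly convex in the $\ell_2$-norm;
3. $\theta^*$ has at most $s$ nonzero entries.

These problems satisfy Assumptions 1–3 of [1] with constant parameters. A procedure *solves* a problem if $\|\widehat\theta-\theta^*\|_2^2<s/4$ with probability at least $2/3$. This is a modest requirement, since the zero vector has squared error at most $s$.

### 2.1 Procedures with limited memory

A *one-pass algorithm with $M$ bits* keeps a state in $\{0,1\}^M$. Its new state is any measurable function of the old state, the current sample, the time, and a random seed that is provided for free. Its estimate is a function of the final state and the seed. While it holds a sample, it has unlimited time and scratch space.

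Our lower bounds hold in a broader model. Each sample is held by its own machine. A coordinator with unlimited memory exchanges messages with the machines, adaptively and in any order, and then produces $\widehat\theta$. A machine's replies depend on its index, its sample, the seed and the messages it has received.

The procedure has *bandwidth $B$* if, for each seed, the full two-way conversation with any one machine takes at most $2^B$ values. An algorithm that makes $P$ passes with $M$ bits has bandwidth $2PM$.

### 2.2 Keys, lists and losses

We treat vectors and symmetric matrices together. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and operator norms. In both cases $\Omega$ is the unit ball of $\|\cdot\|_\infty$.

A *secret* $W$ has law $Q$ on a set $\mathcal W$. Each $w\in\mathcal W$ corresponds to a point $\theta_w\in\Omega$ with $\|\theta_w\|_1=\rho$. We specify two joint laws involving the secret.

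- A *key* $U$ satisfies $\|U\|_\infty\le1$ and $\langle U,\theta_W\rangle=\rho$.
- A *list* $\xi$ describes a finite set $L(\xi)\subset\mathcal W$ that contains $W$. We write $P_0$ for the law of $\xi$, and $P_w$ for its law given $W=w$.

An instance is indexed by a pair $(u,w)$, drawn once from the law of $(U,W)$. Each sample is, with equal probability, either the key $u$ or a fresh list drawn from $P_w$. The losses for these two types of sample are
$$
\mathcal L(\theta;u)=\tfrac12\|\theta\|_2^2-16\langle u,\theta\rangle,
\qquad
\mathcal L(\theta;\xi)=\tfrac12\|\theta\|_2^2+4D(\theta;\xi),
\tag{1}
$$
where
$$
D(\theta;\xi):=\max_{a\in\mathcal A}\Big\{\langle a,\theta\rangle-\max\Big(\tau,\ \max_{v\in L(\xi)}\langle a,\theta_v\rangle\Big)\Big\}.
\tag{2}
$$
Here $\tau\le3\rho$, and $\mathcal A\subset\{a:\|a\|_\infty\le5\}$ is a compact set that contains $4u+g$ for every possible key $u$ and every $\|g\|_\infty\le1$.

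Except in Theorem 2, we take $\mathcal A$ to be the whole ball and $\tau=-\infty$. By duality, $D$ is then five times the $\|\cdot\|_1$-distance from $\theta$ to the convex hull of the listed points.

### 2.3 Conditions

The first condition says that the key can pick the secret out of a list.

**Assumption 1 (Separation).** For almost every $(u,w)$, with $P_w$-probability at least $1/2$, all $v\in L(\xi)\setminus\{w\}$ satisfy $\langle u,\theta_v\rangle\le\rho/2$. We call such a list *separated*.

The second says that a short description of a list reveals little about the secret.

**Assumption 2 ($(b,\varepsilon)$-hiding).** For every event $R$ with $P_0(R)\ge e^{-b}$, the law of $W$ given $\xi\in R$ is within $\varepsilon$ of $Q$ in total variation.

The third says that many secrets drawn from one key do little to predict another. Let $W_1,W_2,\dots$ be conditionally independent copies of $W$ given $U$.

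**Assumption 3 ($(r,\varepsilon,\delta)$-spread).** For every $A:\mathcal W\to[0,1]$ with $\mathbb E_QA\le\varepsilon$ and every $i\le r$, almost surely
$$
\mathbb E[A(W_i)\mid W_1,\dots,W_{i-1}]\le\delta .
$$

### 2.4 Some illustrative examples

We use two kinds of key and two kinds of list.

**Example 1 (Subset keys).** Arrange $sm\le d$ coordinates in $s$ blocks of size $m$. Let $Q$ be uniform on $\mathcal W=[m]^s$. The vector $\theta_w$ has a one at position $w_j$ of block $j$ and zeros elsewhere, so that $\rho=s$. Draw independent uniform subsets $C_j\subset[m]$ of size $\ell$. Let $U$ be their indicator vector, and draw the $j$th symbol of $W$ uniformly from $C_j$.

To check Assumption 3, take $r\le\ell$ and condition on fewer than $r$ earlier secrets. The blocks remain independent. Suppose that $h$ distinct symbols have appeared in a block. Each of them recurs with probability $1/\ell$, and each other symbol has probability $(1-h/\ell)/(m-h)\le1/m$. The density of the next secret with respect to $Q$ therefore has second moment at most $(1+rm/\ell^2)^s$. By Cauchy–Schwarz, Assumption 3 holds for every $\varepsilon$ with
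$$
\delta=\sqrt{(1+rm/\ell^2)^s\,\varepsilon}.
\tag{3}
$$

**Example 2 (Subspace keys).** Let $Q$ be uniform on the unit sphere of $\mathbb R^n$, and set $\theta_w=ww^\top$, so that $\rho=1$. Let $U$ be the projection onto a uniformly random subspace of dimension $\ell=\lfloor n/8\rfloor$. Draw $W$ uniformly from the unit sphere of that subspace.

**Lemma 1.** *Subspace keys satisfy Assumption 3 for every $\varepsilon$, with $r=\lfloor\ell/160\rfloor$ and $\delta=e^{n/40}\varepsilon+e^{-\ell/200}$.*

See Appendix B for the proof.

**Example 3 (Independent lists).** Let $\xi=(V_1,\dots,V_\Lambda)$ consist of independent draws from $Q$, and let $W$ be a uniformly chosen entry. Under $P_w$, the list consists of $w$ and $\Lambda-1$ independent decoys.

Conditioning on $R$ puts $\xi$ at Kullback–Leibler divergence $\log(1/P_0(R))\le b$ from $Q^\Lambda$. Since $Q^\Lambda$ is a product measure, the divergences of the $\Lambda$ marginals sum to at most $b$. The conditional law of $W$ is the average of these marginals. By convexity and Pinsker's inequality, Assumption 2 holds with
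$$
\varepsilon=\sqrt{b/(2\Lambda)}.
\tag{4}
$$

**Example 4 (Permuted codes).** A code $\mathcal C\subset[m]^s$ is *$k$-wise uniform* if any $k$ symbols of a uniform codeword are independent and uniform. Let $\xi=(\pi_1,\dots,\pi_s)$ consist of independent uniform permutations of $[m]$, and write $\pi(y)=(\pi_j(y_j))_{j\le s}$. Set $L(\xi)=\pi(\mathcal C)$, and let $W=\pi(Y)$ for an independent uniform codeword $Y$. Then $W$ is uniform on $[m]^s$. Such a list can be exponentially long, yet its description has only $O(d\log d)$ bits.

**Lemma 2.** *If $\mathcal C$ is $k$-wise uniform, then for every $b\ge2$, Assumption 2 holds with $\varepsilon=6\,(256s^2b/m)^{k/2}$.*

See Appendix C for the proof.

## 3 Main results and their consequences

Throughout, $c$ denotes a positive universal constant whose value may change. We have not optimized any constants.

### 3.1 The optimal trade-off for Lipschitz losses

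#### 3.1.1 Main theorem and some remarks

**Theorem 1.** *Suppose that $s\le B\le2^{-32}d$. There is a family of problems in $\mathcal P(d,s)$, all with the same loss, such that any procedure of bandwidth $B$ that solves all of them uses*
$$
T\ \ge\ \frac1{8d^{1/4}}\Big(\frac{d}{2^{32}B}\Big)^{s/16}
\tag{5}
$$
*samples.*

The hard problems are benign by the usual measures. Each individual loss is strongly convex, the subgradients are bounded, and the optimum is a $0/1$ vector.

They can also be solved with polynomially many statistical queries, by the version of mirror descent in [7]. Polynomially many samples therefore suffice if each machine sends one bit but may receive a long message. Hence no argument that counts only the bits extracted from each sample can prove the bound (5).

Standard methods give the following upper bounds, which we verify in Appendix A.

**Proposition 1.** *Let $d\ge16$. Every problem in $\mathcal P(d,s)$ is solved by one-pass algorithms with the following resources:*

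*(a) $c\,d\log\log d$ bits and $c\log d$ samples;*

*(b) $M$ bits and $c\,s\log d\cdot\big(c\,d\log d/M\big)^s$ samples, for any $c\,s\log d\le M\le d$.*

#### 3.1.2 Some illustrative corollaries

Let $T^*(d,s,M)$ be the smallest sample size with which, for every loss, some one-pass algorithm with $M$ bits solves all problems in $\mathcal P(d,s)$ having that loss. Applying Theorem 1 with $B=2M$, together with Proposition 1(b), determines this quantity on the logarithmic scale.

**Corollary 1.** *For sufficiently large $d$, $s\ge\log d$, and $c\,s\log d\le M\le d/\log^2d$,*
$$
\log T^*(d,s,M)=\Theta\big(s\log(d/M)\big).
$$

For example, take $s=d^{0.01}$. Reducing the memory from $O(d\log\log d)$ to $d^{0.99}$ bits raises the sample size from $O(\log d)$ to $d^{\Theta(s)}$. The latter is the cost, up to the constant in the exponent, of trying every support.

The barrier also appears for smooth losses. There its location depends on the condition number.

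**Corollary 2 (Smooth losses).** *Suppose that $s\le B\le2^{-48}\min\{\kappa s,d\}$. There is a family of problems with the following properties.*

- *The losses are nonnegative and convex, with $1$-Lipschitz gradients in the $\ell_2$-norm.*
- *Every sampled loss vanishes at an $s$-sparse point $\theta^*\in\{0,1\}^d$.*
- *The expected loss satisfies $\bar{\mathcal L}(\theta)\ge\|\theta-\theta^*\|_2^2/(2\kappa)$.*

*Any procedure of bandwidth $B$ that solves all of them uses at least $2^s/(8d^{1/4})$ samples.*

The level $\kappa s$ is correct up to logarithmic factors. Indeed, $O(\kappa s)$ approximate Frank–Wolfe steps over the $\ell_1$-ball of radius $s$ reach the required accuracy [13]. Each step stores one signed coordinate, which can be found by estimating the partial derivatives one at a time from polynomially many samples.

#### 3.1.3 Stochastic optimization over finite pools

Since Theorem 1 is stated in terms of bandwidth, it also applies when samples are reused. Suppose that $s\le2^{-48}d$ and that a pool contains fewer than $2^s/(8d^{1/4})$ samples. Any algorithm that solves the problems in $\mathcal P(d,s)$ by making $P$ passes over the pool with $M$ bits must have $PM=\Omega(d)$. Likewise, a distributed method must exchange $\Omega(d)$ bits with some machine, however much memory its server has.

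### 3.2 A loss computable in polynomial time

The samples in Theorem 1 are long lists. Our second result shows that the barrier does not depend on long samples or on an intractable loss.

**Theorem 2.** *Fix an integer $N\ge7$, let $s$ be a sufficiently large prime, and set $d=s^N$. There is a family of problems in $\mathcal P(d,s)$, all with the same loss, such that:*

*(a) each sample has $O(d\log d)$ bits;*

*(b) the loss and a subgradient can be computed at any rational point in polynomial time;*

*(c) any procedure of bandwidth at most $d^{1-6/N}$ that solves all of them uses at least $\exp\big(s^{1/N}/(3N^2)\big)$ samples.*

Dual averaging solves these problems in polynomial time from $O(\log d)$ samples. For any $\eta>0$, a large enough $N$ makes the answer shorter than $d^\eta$ bits. Even so, $d^{1-\eta}$ bits of memory force $\exp(d^{\Omega(1)})$ samples. No complexity assumption is involved.

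### 3.3 Low-rank matrices

For matrices, the barrier is already present at rank one.

**Theorem 3.** *For all sufficiently large $n$, there is a family of problems over symmetric $n\times n$ matrices, all with the same loss, with the following properties. The loss is $21$-Lipschitz on $\Omega$ in the nuclear norm and $1$-strongly convex in the Frobenius norm. Each optimum has the form $ww^\top$ with $\|w\|_2=1$. Any procedure that achieves $\|\widehat\theta-\theta^*\|_2^2<1/4$ with probability at least $2/3$ on all of them has bandwidth at least $cn^2$ or uses at least $e^{cn}$ samples.*

This has the same form as Raz's theorem for parities [23], but the problem is convex and has constant parameters. Matrix mirror descent [21] stores $O(n^2)$ numbers and needs $O(\log n)$ samples. Exhaustive search over a net of the sphere stores $O(n)$ bits and needs $e^{O(n)}$ samples. Theorem 3 shows that subquadratic memory cannot improve on the order of the latter exponent.

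## 4 Proofs of main results

All three theorems follow from two general facts. The secret determines the optimum, and a procedure of small bandwidth cannot detect that the lists share a secret.

### 4.1 Set-up and a general result

**Lemma 3.** *The losses (1) are $1$-strongly convex in $\|\cdot\|_2$ and $21$-Lipschitz on $\Omega$ in $\|\cdot\|_1$. Under Assumption 1, the optimum of the instance $(u,w)$ is $\theta_w$.*

*Proof.* The function $D$ is a maximum of affine functions with slopes satisfying $\|a\|_\infty\le5$. The function $\frac12\|\theta\|_2^2$ is $1$-Lipschitz on $\Omega$. These facts give the first claim.

Since $w\in L(\xi)$, we have $D(\theta_w;\xi)\le0$. Let $a=4u+g$ with $\|g\|_\infty\le1$, so that $\langle a,\theta_w\rangle\ge3\rho\ge\tau$. If $\theta_w$ maximizes $\langle a,\cdot\rangle$ over the list, then definition (2) gives
$$
D(\theta;\xi)\ge\langle a,\theta-\theta_w\rangle .
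$$
For $g=0$, the point $\theta_w$ is a maximizer over every list. Over a separated list it is a maximizer for every $g$, because each listed $v\ne w$ satisfies
$$
\langle4u+g,\theta_w-\theta_v\rangle\ge2\rho-\|\theta_w-\theta_v\|_1\ge0 .
$$
Write $\Delta=\theta-\theta_w$. Choosing the best $g$ on separated lists and $g=0$ on the others, we obtain
$$
\mathbb E\big[D(\theta;\xi)-D(\theta_w;\xi)\big]\ge4\langle u,\Delta\rangle+\tfrac12\|\Delta\|_1 .
$$
The expected loss is $\bar{\mathcal L}(\theta)=\frac12\|\theta\|_2^2-8\langle u,\theta\rangle+2\,\mathbb E D(\theta;\xi)$. Since $\|\theta_w\|_\infty\le1$,
$$
\bar{\mathcal L}(\theta)-\bar{\mathcal L}(\theta_w)\ge\tfrac12\|\Delta\|_2^2+\langle\theta_w,\Delta\rangle+\|\Delta\|_1\ge\tfrac12\|\Delta\|_2^2 .\qquad\square
$$

We compare the true experiment with a *null experiment*. It draws $(U,W)$ in the same way and has the same key samples, but draws every list independently from $P_0$. In the null experiment, the samples are independent of $W$ given $U$.

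**Proposition 2.** *Suppose that Assumptions 2 and 3 hold with the same $\varepsilon$. For any procedure with bandwidth $B$ and $T$ samples, the laws of $(U,W,\widehat\theta)$ in the true and null experiments differ in total variation by at most*
$$
T\big(2^Be^{-b}+2^{B/r}\delta\big).
\tag{6}
$$

*Proof.* Condition on the seed and on the set $I$ of samples that are lists. These have the same law in both experiments and are independent of $(U,W)$. The procedure is now deterministic.

*Factorizing the likelihood.* For a possible conversation $\sigma$ with machine $i$, let $R_{i,\sigma}$ be the set of samples on which that machine gives the replies in $\sigma$ to the messages in $\sigma$. A transcript $(\sigma_1,\dots,\sigma_T)$ occurs exactly when it is consistent with the coordinator's rule and $Z_i\in R_{i,\sigma_i}$ for all $i$.

The samples are independent given $(U,W)$. On transcripts of positive null probability, the likelihood ratio of the true experiment to the null experiment is therefore
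$$
\prod_{i\in I}\lambda_{i,\sigma_i}(W),\qquad\text{where}\quad\lambda_{i,\sigma}(w):=\frac{P_w(R_{i,\sigma})}{P_0(R_{i,\sigma})}.
$$
Write $\mathbb E_0$ for expectation in the null experiment, and set $A_{i,\sigma}:=(1-\lambda_{i,\sigma})_+$. The total variation distance is at most
$$
\mathbb E_0\Big(1-\prod_{i\in I}\lambda_{i,\sigma_i}(W)\Big)_+\le\sum_{i\in I}\mathbb E_0\,A_{i,\sigma_i}(W).
\tag{7}
$$

*Bounding one term.* Fix $i\in I$, and call $\sigma$ *heavy* if $P_0(R_{i,\sigma})\ge e^{-b}$. A conversation $\sigma$ has null probability at most $P_0(R_{i,\sigma})$. Hence the conversations that are not heavy contribute at most $2^Be^{-b}$.

By Bayes' rule, $\lambda_{i,\sigma}$ is the density with respect to $Q$ of the law of $W$ given $\xi\in R_{i,\sigma}$. For heavy $\sigma$, Assumption 2 thus gives $\mathbb E_QA_{i,\sigma}\le\varepsilon$.

The conversation may depend on the key in an arbitrary way, so we control all heavy conversations at once. Define $\alpha_\sigma(U):=\mathbb E[A_{i,\sigma}(W)\mid U]$. Applying Assumption 3 successively to $W_r,\dots,W_1$ gives
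$$
\mathbb E[\alpha_\sigma(U)^r]=\mathbb E\prod_{h=1}^rA_{i,\sigma}(W_h)\le\delta^r .
$$
In the null experiment, $\sigma_i$ is independent of $W$ given $U$. The heavy conversations therefore contribute at most
$$
\mathbb E\max_{\sigma\text{ heavy}}\alpha_\sigma(U)\le\Big(\sum_{\sigma\text{ heavy}}\mathbb E[\alpha_\sigma(U)^r]\Big)^{1/r}\le2^{B/r}\delta .
$$
Substituting both contributions into (7) completes the proof. $\square$

It remains to show that estimation fails in the null experiment.

**Lemma 4.** *For the keys of Examples 1 and 2, every estimator in the null experiment satisfies $\mathbb P[\|\widehat\theta-\theta_W\|_2^2<\rho/4]\le2/\ell$.*

*Proof.* Condition on $U$ and $\widehat\theta$. Then $W$ still has its law given $U$.

For subset keys, guess each symbol by the position of the largest entry of $\widehat\theta$ in its block. A wrong guess contributes at least $1/2$ to the squared error, so success requires more than $s/2$ correct guesses. The expected number of correct guesses is $s/\ell$, and Markov's inequality gives the claim.

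For subspace keys, fix a unit vector $w_0$ in the subspace with $\|\widehat\theta-\theta_{w_0}\|_2<1/2$. If there is none, success is impossible. Otherwise success implies $\|\theta_W-\theta_{w_0}\|_2<1$, that is, $\langle W,w_0\rangle^2>1/2$. Since $\mathbb E\langle W,w_0\rangle^2=1/\ell$, Markov's inequality again applies. $\square$

We combine these results as follows. Suppose that Assumptions 1–3 hold, that $\ell\ge24$, and that the quantity (6) is at most $1/4$. Then the probability of success, averaged over instances, is at most $1/12+1/4=1/3$. Hence some instance is not solved.

### 4.2 Proof of Theorem 1

We use subset keys and independent lists. Let $K=d/B\ge2^{32}$, and choose
$$
m=\lfloor d/s\rfloor,\quad r=\lceil B/s\rceil,\quad \ell=\lceil\sqrt{rm}\,\rceil,\quad \Lambda=\big\lceil\tfrac12(K/256)^{s/4}\big\rceil,\quad b=d .
$$
Since $r\le2B/s$ and $m\ge d/(2s)\ge K/2$, we have $\max\{r,24\}\le\ell\le m$ and
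$$
p:=\ell/m\le2\sqrt{r/m}\le4/\sqrt K .
$$

For a decoy $V$, the overlap $\langle u,\theta_V\rangle$ is binomial with parameters $(s,p)$. It exceeds $s/2$ with probability at most $2^sp^{s/2}\le(256/K)^{s/4}$. A union bound over the $\Lambda-1$ decoys gives Assumption 1. By Lemma 3, the instances belong to $\mathcal P(d,s)$.

Equations (4) and (3), with $rm\le\ell^2$, give
$$
\varepsilon\le d^{1/2}(256/K)^{s/8},\qquad \delta\le2^{s/2}d^{1/4}(256/K)^{s/16}.
$$
We also have $2^{B/r}\le2^s$. Moreover $2^Be^{-d}\le e^{-d/2}\le K^{-s}$, because $s\log K\le BK/2=d/2$. The quantity (6) is therefore at most
$$
2T\,d^{1/4}\,(2^{32}/K)^{s/16}.
$$
This is less than $1/4$ whenever the bound (5) fails. $\square$

### 4.3 Proof of Corollary 2

Use the keys and lists of Section 4.2 on the first $2^{48}B$ coordinates, so that $K=2^{48}$ and $\ell\le2^{26}B/s$. Assign the loss $e_1^2/2$ to the key and $e_2^2/2$ to a list, where
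$$
e_1=\frac{|s-\langle u,\theta\rangle|}{\sqrt{s\ell}},\qquad
e_2=\operatorname{dist}_2\big(\theta,\operatorname{conv}\{\theta_v:v\in L(\xi)\}\big).
$$
Both $e_1$ and $e_2$ are Euclidean distances to convex sets that contain $\theta_w$. The losses are thus convex, have $1$-Lipschitz gradients, and vanish at $\theta_w$.

Take a separated list, and let $\theta'$ be the projection of $\theta$ onto its convex hull. Write $\theta'$ as a convex combination that puts total weight $\alpha$ on points other than $\theta_w$. Then
$$
\|\theta'-\theta_w\|_2\le\alpha\sqrt{2s},\qquad \alpha s/2\le s-\langle u,\theta'\rangle\le\sqrt{s\ell}\,(e_1+e_2).
$$
It follows that $\|\theta-\theta_w\|_2\le e_2+\sqrt{8\ell}\,(e_1+e_2)$, and hence $\|\theta-\theta_w\|_2^2\le32\ell(e_1^2+e_2^2)$. By Assumption 1,
$$
\bar{\mathcal L}(\theta)=\tfrac14\,\mathbb E[e_1^2+e_2^2]\ge\frac{\|\theta-\theta_w\|_2^2}{256\,\ell}\ge\frac{\|\theta-\theta_w\|_2^2}{2\kappa}.
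$$
Proposition 2 and Lemma 4 do not involve the loss. The calculation of Section 4.2 with $K=2^{48}$ therefore gives the claimed sample size. $\square$

### 4.4 Proof of Theorem 2

We use subset keys and a permuted multiplicity code. Set
$$
t=N-1,\qquad m=s^t,\qquad \ell=m/s^2,\qquad k=\lfloor s^{1/N}/(3t^2)\rfloor .
$$
Identify the blocks with the field $\mathbb F_s$ and the symbols with $\mathbb F_s^t$. Each polynomial $f$ over $\mathbb F_s$ of degree less than $kt$ defines a codeword, whose symbol at $\beta\in\mathbb F_s$ is
$$
y_\beta=\big(f(\beta),f'(\beta),\dots,f^{(t-1)}(\beta)\big).
$$
By Hermite interpolation, any $k$ positions and any $k$ symbols determine exactly one codeword. The code is therefore $k$-wise uniform, and distinct codewords agree in fewer than $k$ positions. We need the following decoding result, proved in Appendix D.

**Lemma 5.** *Given $E\subset\mathbb F_s\times\mathbb F_s^t$ with $|E|\le4s\ell$, one can find, in time polynomial in $d$, all codewords $y$ such that $(\beta,y_\beta)\in E$ for more than $s/3$ values of $\beta$.*

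In definition (2), choose $\tau=3s$ and
$$
\mathcal A=\big\{4x+g:\ x\in[0,1]^d,\ \|x\|_1\le s\ell,\ \|g\|_\infty\le1\big\}.
$$

**Part (a).** A sample is either a vector in $\{0,1\}^d$ or a collection of $s$ permutations of $[m]$.

**Part (b).** The value $D(\theta;\xi)$ is the optimum of a linear program in $(x,g,\zeta)$. With $a=4x+g$, the program maximizes $\langle a,\theta\rangle-\zeta$ subject to the constraints that define $\mathcal A$ and
$$
3s\le\zeta\le5s,\qquad \langle a,\theta_v\rangle\le\zeta\quad\text{for all }v\in L(\xi).
$$
Only the last family of constraints has more than polynomially many members. To separate over it, let $E$ be the set of pairs $(\beta,y)$ such that the entry of $a$ in block $\beta$ at position $\pi_\beta(y)$ exceeds $2$. The corresponding entries of $x$ exceed $1/4$, so $|E|\le4s\ell$.

A violated constraint has $\langle a,\theta_v\rangle>3s$. Since all entries of $a$ are at most $5$, its codeword meets $E$ in more than $s/3$ positions. Lemma 5 therefore finds every violated constraint. A bounded rational linear program with a polynomial-time separation oracle can be solved exactly in polynomial time [10]. An optimal $a$ is a subgradient of $D$.

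**Part (c).** We first check Assumption 1. Under $P_w$, a codeword $y$ is uniform, and each $\pi_\beta$ is uniform subject to $\pi_\beta(y_\beta)=w_\beta$. Another codeword $y'$ agrees with $y$ in fewer than $k\le s/4$ positions. In the remaining positions, $\pi_\beta(y'_\beta)$ falls in $C_\beta$ independently, with probability at most $\ell/m=s^{-2}$.

The overlap of $\pi(y')$ with the key thus exceeds $s/2$ with probability at most $2^ss^{-s/2}$. There are $s^{kt}$ codewords, and $kt\le s^{1/7}$. A union bound gives Assumption 1 for large $s$, so Lemma 3 places the instances in $\mathcal P(d,s)$.

We may assume that $B=s^{N-6}$. Choose $r=B$ and $b=2B$, so that $r\le\ell$ and $rm/\ell^2=1/s$. Lemma 2 and equation (3) give
$$
\varepsilon=6\,(512/s^3)^{k/2},\qquad\delta\le\sqrt{e\varepsilon}.
$$
For large $s$, the quantity (6) is at most $T(e^{-s}+2\delta)\le Te^{-k}/4$. Solving all instances therefore requires $T\ge e^k$. Finally, $k\ge s^{1/N}/(3N^2)$ for large $s$. $\square$

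### 4.5 Proof of Theorem 3

We use the following consequence of Lemma 2.2 of [4]. If $V$ is uniform on the unit sphere of $\mathbb R^\nu$ and $\Pi$ is a projection of rank $h$, then
$$
\mathbb P\big[\|\Pi V\|_2^2\ge x\big]\le e^{-x\nu/5}\qquad\text{for all }x\ge4h/\nu .
\tag{8}
$$
Indeed, that lemma gives the bound $\exp\{\frac h2(1-\gamma+\log\gamma)\}$ with $\gamma=x\nu/h$, and $1-\gamma+\log\gamma\le-2\gamma/5$ for $\gamma\ge4$.

Take subspace keys and independent lists of length $\Lambda=\lceil e^{n/10}/2\rceil$. By (8), a decoy has $\langle u,\theta_V\rangle>1/2$ with probability at most $e^{-n/10}$. Thus Assumption 1 holds, and Lemma 3 gives the stated properties of the loss and the optimum.

With $b=n^2$, equation (4) gives $\varepsilon\le ne^{-n/20}$. For large $n$, Lemma 1 then gives $r\ge n/1300$ and $\delta\le e^{-n/2000}$. If $B\le cn^2$, the quantity (6) is at most
$$
T\big(e^{-n^2/2}+e^{1300cn-n/2000}\big).
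$$
For sufficiently small $c$ and large $n$, this is below $1/4$ whenever $T\le e^{cn}$. $\square$

## 5 Discussion

Sparsity and strong convexity make the sample size of stochastic optimization nearly independent of the dimension. We have shown that they cannot do the same for memory. Over the problem class of [1], the dense state of dual averaging is necessary up to logarithmic factors, and the price of going below it is $(d/M)^{\Theta(s)}$ samples. Related barriers hold for smooth losses, for losses computable in polynomial time, and for rank-one matrices.

Our bounds leave the constant in the exponent between $1/16$ and $1$. The polynomial-time construction gives a smaller exponent than Theorem 1, and we do not know whether this loss is necessary. Finally, our hard losses are not of generalized linear form, and least squares is known to admit a polynomial trade-off [25]. It would be interesting to characterize the losses for which the memory can be reduced at polynomial cost.

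## Appendix A. Proof of Proposition 1

We use the standard guarantee for stochastic dual averaging with an $\ell_p$ prox-function [22]; see also [1, 5]. Let $\mathcal X$ be a closed convex subset of the $\ell_1$-ball of radius $s$ that contains the origin. Suppose that the subgradient estimates are unbiased and bounded by $G$ in the $\ell_\infty$-norm. Then a uniformly chosen iterate among the first $T_0$ has expected excess loss over $\mathcal X$ at most $cGs\sqrt{(\log d)/T_0}$. Each iterate is a function of the time and of the sum of the earlier estimates.

Take $G=21$, and round each coordinate of each subgradient to $\pm G$ without bias. The state is then a vector of integers in $[-T_0,T_0]$, which we freeze at a random time determined by the seed. For $T_0=c\log d$, Markov's inequality gives excess loss at most $s/32$ with probability at least $2/3$.

**Part (a).** Take $\mathcal X=\Omega\cap\{\|\theta\|_1\le s\}$, which contains $\theta^*$. The state has $O(d\log\log d)$ bits. By strong convexity, excess loss at most $s/32$ implies squared error at most $s/16$.

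**Part (b).** Let $h=\lfloor M/(c\log d)\rfloor\ge s$, and perform $H=\lceil4(ed/h)^s\rceil$ trials. In each trial, draw a uniform set of $h$ coordinates and run the method of part (a) on vectors supported there. The set contains the support of $\theta^*$ with probability at least $\binom hs/\binom ds\ge(h/(ed))^s$. With probability at least $5/6$, some trial therefore has excess loss at most $s/32$.

After each trial, estimate $\bar{\mathcal L}(\theta)-\bar{\mathcal L}(0)$ at its output $\theta$ from $c\log H$ fresh samples, rounding each observed difference to $\pm Gs$ without bias. By Hoeffding's inequality [12], all $H$ estimates are accurate to within $s/32$ with probability at least $5/6$.

Keep only the trial with the lowest estimate so far. On the two events above, the final output has excess loss at most $3s/32$, and hence squared error less than $s/4$. The state consists of two coordinate sets with their counters, which takes $O(h\log d)$ bits. The number of samples is $O(Hs\log d)$. $\square$

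## Appendix B. Proof of Lemma 1

The claim is immediate for $W_1$, which has law $Q$. Condition on $1\le h<r$ earlier secrets. Almost surely they span a space $S$ of dimension $h$. By rotation invariance, the key is then uniform among the $\ell$-dimensional subspaces that contain $S$.

Both $Q$ and the law of the next secret are invariant under separate orthogonal transformations of $S$ and $S^\perp$. Their likelihood ratio is therefore that of the statistic $x=\|\Pi_SW\|_2^2$. This statistic has law $\mathrm{Beta}(\frac h2,\frac{\ell-h}2)$ for the next secret, and $\mathrm{Beta}(\frac h2,\frac{n-h}2)$ under $Q$. Since the beta function $\mathrm B$ is decreasing in its second argument, the ratio is
$$
\frac{\mathrm B(\frac h2,\frac{n-h}2)}{\mathrm B(\frac h2,\frac{\ell-h}2)}\,(1-x)^{-(n-\ell)/2}\le(1-x)^{-n/2}.
$$
This is at most $e^{n/40}$ when $x\le1/40$. Since $4h/\ell\le1/40$, inequality (8), applied within the key's subspace, shows that $x>1/40$ has probability at most $e^{-\ell/200}$. Splitting the expectation of $A$ over these two events proves the lemma. $\square$

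## Appendix C. Proof of Lemma 2

Fix an event $R$ with $P_0(R)\ge e^{-b}$ and a function $\phi:[m]^s\to[0,1]$. Define $\Phi(y)=\mathbb E[\phi(\pi(y))\mid R]$. If $Y$ is a uniform codeword, then $\mathbb E\Phi(Y)=\mathbb E[\phi(W)\mid R]$. If $Y$ is uniform on $[m]^s$, then $\mathbb E\Phi(Y)=\mathbb E_Q\phi$. It suffices to show that any two $k$-wise uniform laws for $Y$ give values of $\mathbb E\Phi(Y)$ within $\varepsilon$ of each other.

### C.1 An expansion with a remainder of order $k$

Let $Y'$ be an independent uniform word. For $I\subset[s]$, let $Y^I$ be the word that agrees with $Y$ on $I$ and with $Y'$ elsewhere. Möbius inversion gives
$$
\Phi(Y)=\sum_{J\subset[s]}\ \sum_{I\subset J}(-1)^{|J\setminus I|}\,\Phi(Y^I).
$$
The terms with $|J|<k$ have the same expectation under every $k$-wise uniform law.

Group the other terms by the set $S$ of the $k$ smallest elements of $J$, and write $S^+=\{j:j>\max S\}$. Summing over $J\setminus S\subset S^+$ undoes the inversion on $S^+$. The group indexed by $S$ therefore sums to $\sum_{I\subset S}(-1)^{|S\setminus I|}\Phi(Y^{I\cup S^+})$. Its expectation is $\mathbb E[H_S(\pi)\mid R]$, where
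$$
H_S(\pi):=\mathbb E_{Y,Y'}\,\psi(\pi;Y,Y'),\qquad
\psi(\pi;Y,Y'):=\sum_{I\subset S}(-1)^{|S\setminus I|}\,\phi\big(\pi(Y^{I\cup S^+})\big).
$$

### C.2 Moments of the remainder

Let $\nu$ be an even integer with $b\le\nu\le2b$. For unconditioned $\pi$, the moment $\mathbb E[H_S^\nu]$ is the expectation of a product of $\nu$ factors $\psi$. These factors share $\pi$ but use independent copies of $(Y,Y')$, and each has absolute value at most $2^k$.

Fix the copies and a block $j\in S$. A factor depends on $\pi_j$ only through the images of its pair $\{Y_j,Y'_j\}$. It changes sign when these two images are exchanged, and it is zero if $Y_j=Y'_j$.

Suppose that one pair is disjoint from the other $\nu-1$ pairs in this block. Exchanging its images preserves the law of $\pi$ and changes the sign of exactly one factor. The expectation of the product over $\pi$ is then zero.

A nonzero contribution thus requires that, in every block of $S$, each pair meets another pair. In such a block the intersection graph of the pairs has at most $\nu/2$ components. Hence at least $\nu/2$ of the $2\nu$ symbols repeat an earlier symbol.

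By $k$-wise uniformity, all $2\nu k$ symbols in the blocks of $S$ are independent and uniform. The event just described therefore has probability at most $2^{2\nu}(2\nu/m)^{\nu/2}=(32\nu/m)^{\nu/2}$ in each block, independently across the $k$ blocks. Consequently,
$$
\big(\mathbb E[H_S^\nu]\big)^{1/\nu}\le2^k(32\nu/m)^{k/2}\le(256\,b/m)^{k/2}.
$$
Hölder's inequality now gives
$$
\big|\mathbb E[H_S\mid R]\big|\le P_0(R)^{-1/\nu}\big(\mathbb E[H_S^\nu]\big)^{1/\nu}\le e\,(256\,b/m)^{k/2}.
$$
Summing over at most $s^k$ sets $S$ and over the two laws for $Y$ proves the lemma. $\square$

## Appendix D. Proof of Lemma 5

We follow the interpolation and power series method of Kopparty [16], in the regime of large lists studied in [11, 14].

Let $h=\lfloor s^{1-1/N}\rfloor$. For large $s$, we have $h^N\ge s^t/2>4s\ell\ge|E|$. By linear algebra, we can find a nonzero polynomial $F_0(X,Y_0,\dots,Y_{t-1})$ that has degree less than $h$ in each variable and vanishes on $E$.

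For any $F$ with these degree bounds and any $f$ of degree less than $kt$, write
$$
F[f](X):=F\big(X,f(X),\dots,f^{(t-1)}(X)\big).
$$
This polynomial has degree less than $hkt^2\le s/3$. Hence $F_0[f]\equiv0$ for every $f$ that we must find.

As long as $F_i$ involves some $Y$-variable, let $Y_j$ be the one with the largest index and set $F_{i+1}=\partial F_i/\partial Y_j$. This derivative is nonzero because $h\le s$. After at most $th$ steps, we reach a nonzero polynomial in $X$ alone. For each desired $f$, there is consequently an index $i$ with $F_i[f]\equiv0$ and $F_{i+1}[f]\not\equiv0$. By the degree bound, some $\beta\in\mathbb F_s$ satisfies $F_{i+1}(\beta,y_\beta)\ne0$.

We claim that the triple $(i,\beta,y_\beta)$ determines $f$. Write $f=\sum_\mu f_\mu(X-\beta)^\mu$, and let $Y_j$ be the variable differentiated at step $i$. The symbol $y_\beta$ gives $f_0,\dots,f_{t-1}$. For $\mu\ge1$ with $j+\mu<kt$, the coefficient of $(X-\beta)^\mu$ in $F_i[f]$ equals
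$$
F_{i+1}(\beta,y_\beta)\,\frac{(j+\mu)!}{\mu!}\,f_{j+\mu}\ +\ \big(\text{a function of }f_0,\dots,f_{j+\mu-1}\big).
$$
This coefficient must vanish, and the multiplier of $f_{j+\mu}$ is nonzero because $kt<s$. The second term is obtained by substituting the known truncation of $f$ into $F_i$. All coefficients of $f$ can thus be computed in turn, in polynomial time.

There are at most $thd$ triples. We try each one and retain the resulting codewords that meet $E$ in more than $s/3$ positions. $\square$
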